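# Local Simulation of Brown–Resnick Processes: the Margin Needed for Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a local simulation method, independent random inputs are attached to the points of $\mathbb Z^d$, and each unit cube computes its part of the field from the inputs within some distance, its *margin*. Computing time is not counted. We consider Brown–Resnick processes with continuous paths. If the variogram $\gamma$ is asymptotic to a continuous positive homogeneous function of degree $\alpha>0$, a margin of order $(\log n)^{1/\alpha}$ reproduces the process on $[0,n]^d$ with probability tending to one. We show that for $\alpha<d$ an exact method, in which each cube decides by itself when to stop, needs margins of order $n^{1-\alpha/d}$. We determine the optimal constant and the optimal limit law. For arbitrary $\gamma$, a stationary exact local method exists if and only if $\#\{h\in\mathbb Z^d:\gamma(h)\le u\}=O(u)$.

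## Preface

Brown–Resnick processes [BR77, KSH09] are stationary max-stable fields, obtained as the maximum of infinitely many random functions, which we call storms. A standard example is the rainfall model of [BHZ08], with variogram $\gamma(h)=\frac12(|h_1|+|h_2|)$.

Oesting [Oes09] (see also [OKS12]) asked which simulation method is optimal on large windows. His two methods designed for such windows attach the storms to lattice points and keep those within a margin $r$. In the Brownian case he bounds the resulting error by terms of order $e^{-c\sqrt r}$ (Propositions 3.11–3.14 there). A user of these methods cannot tell whether an error has occurred, because a decisive storm may always lie just outside the margin.

For bounded storm shapes with a fixed compact support this difficulty does not arise [Sch02]. For Brown–Resnick processes, exact algorithms at finitely many sites are now available [DM15, DEO16, LBDM19], but they share their random inputs across the whole window. This leads to our question: *how large must the margin be if one may use any local rule, and can such a rule be exact?*

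We give three answers. The first two assume that $\gamma$ is asymptotic to a continuous positive $\alpha$-homogeneous function, whose minimum on the unit sphere is $g_0$.

1. The least error probability per unit cube with a fixed margin $r$ is $\exp(-(1+o(1))g_0(2r)^\alpha/4)$ (Theorem 3.1).

2. Let $\alpha<d$. For exact methods on $[0,n]^d$, let $\delta(r,n)$ be the least achievable probability that the worst cube needs a margin above $r$. Our main result, Theorem 3.4, is
$$\log\delta(r,n)\sim-\kappa v_d\,r^dn^{\alpha-d}\qquad\text{for }(\log n)^{1/\alpha}\ll r\ll n.$$
Here $v_d$ is the volume of the unit ball and $\kappa$ is a minimal ratio of energy to volume. For the rainfall model, $\kappa=(6+\sqrt{30})/48$.

3. A Brown–Resnick process with continuous paths has a stationary exact local method if and only if the sublevel sets of $\gamma$ in $\mathbb Z^d$ grow at most linearly (Theorem 3.5). The original process of Brown and Resnick lies on this boundary.

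Stationary exact local methods are known as finitary codings [BS99]. That slow large deviations obstruct them goes back to Marton and Shields [MS94]; see also [Ste26]. Our lower bounds for exact methods are quantitative forms of this idea.

The closest work is by Spinka [Spi25], on unions of Poisson families of finite subsets of $\mathbb Z^d$. He shows that a finitary coding exists if the set size has all exponential moments, and only if it has some. On $\mathbb Z$, an exponential moment of the diameter also suffices. Such results apply to a single excursion set on the lattice. From that paper we take the idea of certifying the absence of distant points by dominating coin tosses, and the domination inequality used in Lemma 1.4. To our knowledge, the three results above are new.

Chapter 1 defines local methods and gives a construction of Poisson processes. Chapter 2 estimates the intensity of large storms. Chapter 3 proves the three results, and Chapter 4 treats the rainfall model.

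## Notation

| Symbol | Meaning |
|---|---|
| $\lvert h\rvert$, $\lvert h\rvert_\infty$ | Euclidean norm, maximum norm |
| $\lvert E\rvert$, $\#S$ | Lebesgue measure, cardinality |
| $Q_x$ | the cube $x+[0,1]^d$, $x\in\mathbb Z^d$ |
| $\varphi_x^*$ | maximum of the function $\varphi$ on $Q_x$ |
| $\Lambda_n$ | $\{0,\dots,n-1\}^d$ |
| $b(r)$ | $\#\{y\in\mathbb Z^d:\lvert y\rvert\le r\}$, so $b(r)\sim v_dr^d$ |
| $c,C$ | positive constants that may change from line to line |

The word "first" refers to the lexicographic order when applied to points or pairs of points.

## 1 Introduction

### 1.1 Local simulation of random fields

The *source* is a family $(U_y)_{y\in\mathbb Z^d}$ of independent uniform variables. Each can be split into countably many independent ones. Put $\mathcal F_{x,r}=\sigma(U_y:|y-x|\le r)$, completed by the null sets. Let $Z$ be a random field on $\mathbb R^d$ with continuous paths.

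**Definition 1.1.** An *approximation with margin $r$* consists of $\mathcal F_{x,r}$-measurable continuous random functions $\tilde Z_x$ on $Q_x$, $x\in\mathbb Z^d$, and a copy of $Z$ on the same probability space. We write $\varepsilon(r)$ for the infimum of $\sup_x\mathbb P(\tilde Z_x\ne Z|_{Q_x})$ over all such approximations.

**Definition 1.2.** An *exact local method* on $\Lambda\subset\mathbb Z^d$ is a copy of $Z$ on $\bigcup_{x\in\Lambda}Q_x$ that is a measurable function of the source, together with finite random *margins* $R_x$. We require that
$$\{R_x\le r\}\quad\text{and}\quad \mathbf 1_{\{R_x\le r\}}Z|_{Q_x}$$
be $\mathcal F_{x,r}$-measurable for all $x\in\Lambda$ and $r\ge0$. The method is *stationary* if $\Lambda=\mathbb Z^d$ and it commutes with lattice shifts. We put
$$\delta(r,n)=\inf\ \max_{x\in\Lambda_n}\mathbb P(R_x>r),$$
where the infimum is over all exact local methods on $\Lambda_n$.

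The rules may depend on $x$ and $n$, and they need not use storms at all.

**Lemma 1.3.** *If $S\subset\mathbb Z^d$ is finite and $A_x\in\mathcal F_{x,r}$ for $x\in S$, then $\mathbb P(\bigcap_xA_x)\le\prod_x\mathbb P(A_x)^{1/b(r)}$.*

*Proof.* Each source variable enters at most $b(r)$ of the events, so this is Finner's generalized Hölder inequality [Fin92]. ∎

### 1.2 Poisson point processes

We need to generate a Poisson process in such a way that a single coin can certify the absence of many kinds of points.

Let $\nu$ be a measure on a Polish space. Consider countably many disjoint Borel sets $e$ of finite measure, called *slots*, and a countable set of *gates* $v$ with numbers $0<q_v<p_v<1$. Each slot has a finite, possibly empty, set $T_e$ of gates and the *weight*
$$w_e=\nu(e)\prod_{v\in T_e}q_v^{-1}.$$
Fix a total order of the slots. Call $f$ a *predecessor* of $e$ if $f$ comes before $e$ and $T_f\cap T_e\neq\emptyset$. Iterated predecessors are *ancestors*.

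Let $G_v\sim\mathrm{Bernoulli}(p_v)$ and uniform variables $\xi_e$ all be independent. Gate $v$ is *closed* if $G_v=0$.

**Lemma 1.4.** *Suppose that every slot has finitely many ancestors and that*
$$\sum_{e:\,v\in T_e}w_e\le p_v-q_v\qquad\text{for every gate }v.\tag{1.1}$$
*Then there is a Poisson process with intensity $\nu$ on the union of the slots such that:*

1. *the slot $e$ is empty whenever a gate in $T_e$ is closed;*
2. *the points in $e$ are determined by the variables $\xi_f$ and $G_v$, $v\in T_f$, where $f$ runs through $e$ and its ancestors.*

*Proof.* We begin with one slot $e$ and numbers $a_v\in[q_v+w_e,p_v]$, $v\in T_e$. This step is the sprinkling argument of [Spi25, Lemma 2.2].

Let $N\sim\mathrm{Poisson}(\nu(e))$ and $G_v'\sim\mathrm{Bernoulli}(a_v-w_e)$ be independent. Reveal the variables $X_v=\max(G_v',\mathbf 1_{\{N>0\}})$ one at a time. Once a zero has appeared, $N=0$. If only ones have appeared, the conditional probability of $N>0$ is at most $\nu(e)/\prod_{v\in T_e}q_v=w_e$. In either case the next $X_v$ equals one with conditional probability at most $a_v$.

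Hence $(N,G')$ can be coupled with independent $\tilde G_v\sim\mathrm{Bernoulli}(a_v)$ so that $X_v\le\tilde G_v$ for all $v$. The conditional law of $(N,G')$ given $\tilde G$ is a transition kernel. It turns independent $\mathrm{Bernoulli}(a_v)$ states into independent $\mathrm{Bernoulli}(a_v-w_e)$ states and an independent Poisson count. It never raises a state, and it returns $N=0$ if an input state is zero.

Now take a finite set of slots that contains all ancestors of its members. Starting from the states $G_v$, process these slots in order. At slot $e$, apply the kernel to the current states in $T_e$, using $\xi_e$ and
$$a_v=p_v-\sum_{f\text{ before }e,\ v\in T_f}w_f .$$
These numbers are admissible by (1.1). By induction, after each step the current states and the counts produced so far are all independent, with the stated laws. The count $N_e$ does not depend on the finite set chosen. Finally, use an independent part of $\xi_e$ to place $N_e$ independent points in $e$ according to the normalized restriction of $\nu$. ∎

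## 2 Brown–Resnick processes

### 2.1 Brown–Resnick processes as maxima of storms

Throughout, $W$ is a centred Gaussian field on $\mathbb R^d$ with continuous paths, stationary increments and $W(0)=0$. Its variogram is $\gamma(h)=\frac12\mathbb EW(h)^2$. The function $\sqrt\gamma$ is subadditive.

**Definition 2.1.** Let $\nu$ be the image of $e^{-x}dx\otimes\mathbb P$ under $(x,W)\mapsto x+W-\gamma$. Let $\Pi$ be a Poisson process on $C(\mathbb R^d)$ with intensity $\nu$. Its points are the *storms*, and $Z=\max_{\varphi\in\Pi}\varphi$ is the *Brown–Resnick process*.

The measure $\nu$ is translation invariant, and $Z$ is stationary with standard Gumbel margins ([KSH09]; [Oes09, Sätze 2.4, 2.11]).

The variable $\max_{Q_0}|W|$ has Gaussian tails [LS70]. Considering only the storm with the largest value at $0$ therefore gives
$$\mathbb P\big(\min_{Q_x}Z\le-m\big)\le Ce^{-cm^2},\qquad m\ge0.\tag{2.1}$$
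Put $\bar\gamma(\ell)=\max_{[0,\ell]^d}\gamma$. Cover $[0,\ell]^d$ by unit cubes $Q_x$, write $W=W(x)+(W-W(x))$ on each, and apply the Cauchy–Schwarz inequality. This gives
$$\mathbb E\exp\big(\theta\max_{[0,\ell]^d}W\big)\le C\ell^de^{2\theta^2\bar\gamma(\ell)},\qquad \ell\ge1,\ 0<\theta\le1.\tag{2.2}$$

### 2.2 The intensity of large storms

**Definition 2.2.** For a compactly supported probability measure $\mu$ and a nonempty compact set $E$, put
$$I(\mu)=\frac12\iint\gamma(s-t)\,\mu(ds)\mu(dt),\qquad \mathcal E(E)=\max_{\mu(E)=1}I(\mu).$$
We call $\mathcal E(E)$ the *energy* of $E$.

A probability measure $\mu$ on $E$ attains the maximum if and only if
$$\gamma*\mu\le2I(\mu)\quad\text{on }E.\tag{2.3}$$
Necessity follows by perturbing $\mu$ towards a point mass. Sufficiency follows from $I(\mu)+I(\mu')\le\int\gamma*\mu\,d\mu'$, which expresses the negative definiteness of $\gamma$.

We use the recentred field $W_\mu=W-\int W\,d\mu$, familiar from Matheron's minimal representations (see [OS18]). The variable $\exp(\int(W-\gamma)\,d\mu+I(\mu))$ has mean one. By the Cameron–Martin formula, weighting with it adds $\gamma-\gamma*\mu$ and a constant to $W$. So for every measurable functional with $\Psi(\varphi+a)=\Psi(\varphi)+a$, $a\in\mathbb R$,
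$$\nu(\Psi>u)=e^{-u}\,\mathbb Ee^{\Psi(W-\gamma)}=e^{-u}\,\mathbb E\exp\Psi\big(W_\mu-\gamma*\mu+I(\mu)\big).\tag{2.4}$$

**Lemma 2.3.** *For compact $E\neq\emptyset$ and $a\ge0$,*
$$\nu\big(\min_E\varphi>a\big)\ge\exp\big(-a-\mathcal E(E)-\mathbb E\max_EW\big).$$
*The probability $\mathbb P(\min_EZ>a)$ is at least half the right-hand side.*

*Proof.* Apply (2.4) with $\Psi=\min_E$ and a maximizing $\mu$. Then use (2.3), Jensen's inequality and $\mathbb E\min_EW_\mu=-\mathbb E\max_EW$. The second claim follows from $1-e^{-z}\ge z/2$ on $[0,1]$. ∎

**Lemma 2.4.** *Let $\mu=\sum_i\pi_i\delta_{t_i}$ be a finitely supported probability measure, and let $K_i=t_i+[0,\ell]^d$ with $\ell\ge1$. For $0<\eta<1$ and $u\in\mathbb R$,*
$$\nu\big(\max_{K_i}\varphi>u\text{ for all }i\big)\le C\ell^d\exp\big(-u-(1-\eta)I(\mu)+4\bar\gamma(\ell)/\eta\big).$$

*Proof.* The event implies $\Psi>u$ for $\Psi(\varphi)=\sum_i\pi_i\max_{K_i}\varphi$. Subadditivity of $\sqrt\gamma$ gives
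$$\gamma(t-t_j)\ge(1-\eta/2)\gamma(t_i-t_j)-2\bar\gamma(\ell)/\eta,\qquad t\in K_i.$$
Put $\zeta_i=\max_{K_i}(W-W(t_i))$. Since $\sum_i\pi_iW_\mu(t_i)=0$, we obtain
$$\Psi\big(W_\mu-\gamma*\mu+I(\mu)\big)\le\sum_i\pi_i\zeta_i-(1-\eta)I(\mu)+2\bar\gamma(\ell)/\eta .$$
By convexity and (2.2), $\mathbb E\exp(\sum_i\pi_i\zeta_i)\le C\ell^de^{2\bar\gamma(\ell)}$. Now apply (2.4). ∎

**Corollary 2.5.** *For all $x,y\in\mathbb Z^d$ and $u\in\mathbb R$,*
$$\nu(\varphi_x^*>u,\ \varphi_y^*>u)\le Ce^{-u-\gamma(x-y)/5}.\tag{2.5}$$
*If $\sum_{h\in\mathbb Z^d}e^{-\gamma(h)/5}<\infty$, then $\varphi_y^*\to-\infty$ as $|y|\to\infty$ for $\nu$-almost every $\varphi$.*

*Proof.* Take $\mu=\frac12(\delta_x+\delta_y)$, $\ell=1$ and $\eta=1/5$. For the second claim, sum (2.5) over $y$, for each $x$ and each integer $u$. ∎

**Definition 2.6.** Let $\alpha>0$. Condition $(H_\alpha)$ holds if $\gamma(h)/\gamma_\infty(h)\to1$ as $|h|\to\infty$, where $\gamma_\infty$ is continuous, positive outside $0$, and satisfies $\gamma_\infty(sh)=s^\alpha\gamma_\infty(h)$ for $s>0$. Writing $\mathcal E_\infty$ for the energy formed with $\gamma_\infty$, we put
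$$g_0=\min_{|h|=1}\gamma_\infty(h),\qquad\kappa=\inf\Big\{\frac{\mathcal E_\infty(E)}{|E|}:E\subset[0,1]^d\text{ compact},\ |E|>0\Big\}.$$

Subadditivity forces $\alpha\le2$. A set of diameter $D$ has $\mathcal E_\infty(E)\ge g_0D^\alpha/4$ and $|E|\le D^d$, so $0<\kappa<\infty$ for $\alpha<d$. Under $(H_\alpha)$,
$$n^{-\alpha}\gamma(n\,\cdot)\to\gamma_\infty\ \text{ locally uniformly},\qquad\mathbb E\max_{[0,n]^d}W=o(n^\alpha).\tag{2.6}$$
The second statement follows from (2.2) with $\theta=n^{-\alpha/2}$ and Jensen's inequality.

## 3 Simulation methods and error estimates

### 3.1 Approximation with a fixed margin

In [Oes09] a storm is attached to the location of its maximum. We attach it to the centre of the smallest ball containing the cubes on which it is high.

**Theorem 3.1.** *Under $(H_\alpha)$, $\log\varepsilon(r)\sim-g_0(2r)^\alpha/4$ as $r\to\infty$.*

*Proof.* For the lower bound we use the usual covariance argument (cf. [FSY17]). Choose $h\in\mathbb Z^d$ with $|h|>2r$ and $\gamma(h)\sim g_0(2r)^\alpha$. In any approximation, $\tilde Z_0$ and $\tilde Z_h$ are independent. With $\chi=\nu(\varphi(0)>0,\varphi(h)>0)$, it follows that
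$$4\varepsilon(r)\ge\mathbb P(Z(0)\le0,Z(h)\le0)-e^{-2}=e^{-2}(e^\chi-1)\ge e^{-2}\chi .$$
Since $\mathcal E(\{0,h\})=\gamma(h)/4$, Lemma 2.3 gives $\chi\ge\exp(-\gamma(h)/4-\sqrt{\gamma(h)})$.

For the upper bound put $m=r^{2\alpha/3}$ and $S(\varphi)=\{x:\varphi_x^*>-m\}$. This set is finite by Corollary 2.5. If it is nonempty, let $z$ and $\rho$ be the centre and radius of the smallest ball containing it. Let $U_y$ generate the storms with $z\in y+[0,1)^d$, and generate the storms with empty $S(\varphi)$ independently. Define $\tilde Z_x$ as the maximum of $-m$ and the storms generated by the $U_y$ with $|y-x|\le r$.

An error on $Q_x$ requires either $\min_{Q_x}Z\le-m$, or a storm with $x\in S(\varphi)$ and $\rho>r-\sqrt d$. For such a storm, $z=\sum_i\pi_it_i$ is a convex combination of at most $d+1$ points $t_i\in S(\varphi)$ on the bounding sphere. Then $\sum_{i,j}\pi_i\pi_j|t_i-t_j|^2=2\rho^2$ and $|t_i-t_j|\le2\rho$. As $\alpha\le2$,
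$$\frac12\sum_{i,j}\pi_i\pi_j|t_i-t_j|^\alpha\ge(2\rho)^{\alpha-2}\rho^2=\frac{(2\rho)^\alpha}4 .$$
Hence $I(\sum_i\pi_i\delta_{t_i})\ge(1-\eta)g_0(2\rho)^\alpha/4-C_\eta$ for each $\eta\in(0,1)$.

The points $t_i$ lie within $2\rho$ of $x$. So for $\rho\in(k,k+1]$ there are at most $Ck^{d(d+1)}$ possible sets of points. By (2.1) and Lemma 2.4,
$$\varepsilon(r)\le Ce^{-cm^2}+C_\eta\sum_{k\ge r-\sqrt d-1}k^{d(d+1)}\exp\big(m-(1-\eta)^2g_0(2k)^\alpha/4\big).$$
Since $m\ll r^\alpha\ll m^2$ and $\eta$ is arbitrary, the claim follows. ∎

By a union bound, a margin $C(\log n)^{1/\alpha}$ yields the correct realization on all of $[0,n]^d$ with probability tending to one.

### 3.2 Exact simulation on a cube

In this section we assume $(H_\alpha)$ with $\alpha<d$. Limits refer to $n\to\infty$. We consider margins $r=r(n)$ with
$$r/n\to0,\qquad r^\alpha/\log n\to\infty,\tag{3.1}$$
and put $\lambda=v_dr^dn^{\alpha-d}$. Then $r^\alpha/\lambda\to\infty$, and $\lambda\ge n^{-d}$ for large $n$. Consequently
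$$e^{-cr^\alpha}=o\big(\min(1,\lambda)\,e^{-K\lambda}\big)\qquad\text{for all }c,K>0.\tag{3.2}$$

**Proposition 3.2.** *Assume (3.1). Let $E\subset[0,1]^d$ be compact with $|E|>0$, and put $S_n=\{x\in\Lambda_n:Q_x\cap nE\ne\emptyset\}$. Uniformly over all exact local methods on $\Lambda_n$,*
$$\frac1{\#S_n}\sum_{x\in S_n}\mathbb P(R_x>r)\ge\exp\Big(-\Big(\frac{\mathcal E_\infty(E)}{|E|}+o(1)\Big)\lambda\Big).$$

*Proof.* Denote the left-hand side by $\bar\delta$. Choose $t_x\in Q_x\cap nE$ and put $a=r^\alpha$. The event
$$A_x=\{R_x>r\}\cup\{Z(t_x)>a\}$$
belongs to $\mathcal F_{x,r}$, and $\mathbb P(A_x)\le\mathbb P(R_x>r)+e^{-a}$. All these events occur if $\min_{nE}Z>a$.

We bound the probability of their intersection from below by Lemma 2.3 and (2.6). We bound it from above by Lemma 1.3 and the inequality of arithmetic and geometric means. As $a=o(n^\alpha)$, this gives
$$\exp\big(-(\mathcal E_\infty(E)+o(1))n^\alpha\big)\le\mathbb P\Big(\bigcap_{x\in S_n}A_x\Big)\le(\bar\delta+e^{-a})^{\#S_n/b(r)} .$$
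Solve for $\bar\delta$, and use $\#S_n\ge n^d|E|$ and (3.2). ∎

We now construct a method that attains this bound. Each cube searches for the nearest closed gate. Once it has found one, it knows that no storm of large extent affects it.

**Proposition 3.3.** *Let $r_0\le r_1$ depend on $n$, with $r_1=o(n)$ and $\log n+r_1^dn^{\alpha-d}=o(r_0^\alpha)$. For large $n$ there are numbers $p=\exp(-(\kappa+o(1))n^{\alpha-d})$ and exact local methods on $\Lambda_n$ such that $R_x\le Cn$ and*
$$p^{b(r)}\le\mathbb P(R_x>r)\le p^{b(r)}+Ce^{-cr_0^\alpha}\qquad(x\in\Lambda_n,\ r_0\le r\le r_1).\tag{3.3}$$

*Proof.* Fix $\eta\in(0,1/3)$. Place one gate at every point of $\mathbb Z^d$, with
$$p=\exp\big(-(1-3\eta)\kappa n^{\alpha-d}\big),\qquad q=\exp\big(-(1-2\eta)\kappa n^{\alpha-d}\big).$$
Put $m=r_0^{\alpha/2}$ and $S(\varphi)=\{x\in\Lambda_n:\varphi_x^*>-m\}$. By (2.5), there is $c_1>0$ with
$$\nu\big(x,y\in S(\varphi)\big)\le C\exp(m-c_1|x-y|^\alpha).\tag{3.4}$$
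A storm with $S(\varphi)\neq\emptyset$ is *small*, *medium* or *large* according as the diameter of $S(\varphi)$ lies in $[0,r_0]$, $(r_0,\tau n]$ or $(\tau n,\infty)$. The constant $\tau\in(0,1)$ is chosen in Step 1.

*Step 1: medium storms.* Sort these into slots according to the first pair $(x,y)$ realizing the diameter $\rho=|x-y|$. Give this slot the gates $T_e=\{z:|z-x|\le\rho+r_1\}$. With $C_1$ independent of $\tau$,
$$\#T_e\log(1/q)\le C_1n^{\alpha-d}(\rho^d+r_1^d)\le C_1\tau^{d-\alpha}\rho^\alpha+o(r_0^\alpha).$$
Fix $\tau$ so that $C_1\tau^{d-\alpha}\le c_1/2$. By (3.4), $w_e\le\exp(-c_1r_0^\alpha/3)$ for large $n$. There are at most $n^{2d}$ such slots.

*Step 2: large storms.* Divide $[0,n]^d$ into $k^d$ closed blocks of side $n/k$, with $k$ fixed. Sort the large storms into slots according to the union $E$ of the blocks on which they somewhere exceed $-m$. Give this slot the gates $T_e=\{z:\operatorname{dist}(z,E)\le r_1+\sqrt d\}$. Then $\#T_e=|E|+o(n^d)$.

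We bound $\nu(e)$ in two ways. Summing (3.4) over pairs at distance above $\tau n$ gives
$$\log\nu(e)\le-(c_1\tau^\alpha+o(1))n^\alpha.\tag{3.5}$$

For the second bound, take a measure attaining $\mathcal E(E)$, and move each point to the lower corner of a block of $E$ containing it. Call the resulting measure $\mu$. By (2.6), the uniform continuity of $\gamma_\infty$ on $[-1,1]^d$ and the definition of $\kappa$,
$$I(\mu)\ge\kappa n^{\alpha-d}|E|-(\omega_k+o(1))n^\alpha,$$
where $0\le\omega_k\to0$ as $k\to\infty$. Also $\bar\gamma(n/k)\le Ck^{-\alpha}n^\alpha$ for large $n$. Put $\omega_k'=\omega_k+4Ck^{-\alpha}/\eta$. Lemma 2.4 gives
$$\log\nu(e)\le-(1-\eta)\kappa n^{\alpha-d}|E|+(\omega_k'+o(1))n^\alpha.\tag{3.6}$$

Average (3.5) and (3.6) with weights $\eta$ and $1-\eta$. Since $(1-\eta)^2\ge1-2\eta$, the term containing $|E|$ compensates $\#T_e\log(1/q)$ up to $o(n^\alpha)$. Therefore
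$$\log w_e\le(\omega_k'-\eta c_1\tau^\alpha+o(1))n^\alpha .$$
Fix $k$ so that $\omega_k'<\eta c_1\tau^\alpha$. There are at most $2^{k^d}$ such slots.

*Step 3: the construction.* The total weight of all slots decays faster than every power of $n$, whereas $p-q\sim\eta\kappa n^{\alpha-d}$. So (1.1) holds for $n\ge n(\eta)$. There are finitely many slots, and Lemma 1.4 applies with any order.

Take the gate $G_z$ from $U_z$. Let an independent part of $U_z$ generate the small storms for which $z$ is the first point of $S(\varphi)$. Let further independent parts of $U_0$ supply the variables $\xi_e$ and the storms with $S(\varphi)=\emptyset$. Together these storms form a Poisson process with intensity $\nu$, so their maximum $Z$ has the exact law.

*Step 4: the stopping rule.* Let $D_x$ be the distance from $x$ to the nearest closed gate. On $Q_x$, let $Y_x$ be the maximum of $-m$ and the small storms with $x\in S(\varphi)$. This function is $\mathcal F_{x,r_0}$-measurable.

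If a medium or large storm has $x\in S(\varphi)$, then all gates within distance $r_1$ of $x$ belong to its slot. Hence no such storm is present when $D_x\le r_1$, and in that case $Y_x=\max(Z,-m)$ on $Q_x$. Define
$$R_x=\begin{cases}\max(r_0,D_x)&\text{if }D_x\le r_1\text{ and }\min_{Q_x}Y_x>-m,\\(\sqrt d+2)n&\text{otherwise.}\end{cases}$$
In the first case $Z=Y_x$ on $Q_x$, and this case is recognized from the source within distance $R_x$. In the second case the margin contains every source variable on which $Z$ depends. So the method is exact and local.

For $r_0\le r\le r_1$,
$$\{D_x>r\}\subset\{R_x>r\}\subset\{D_x>r\}\cup\{\min_{Q_x}Z\le-m\}.$$
Together with (2.1), this proves (3.3). Finally, let $\eta=\eta_n$ tend to zero so slowly that $n\ge n(\eta_n)$. ∎

**Theorem 3.4.** *Assume $(H_\alpha)$ with $\alpha<d$, and put $s_n=n^{1-\alpha/d}$.*

1. *If $r/n\to0$ and $r^\alpha/\log n\to\infty$, then*
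$$\log\delta(r,n)\sim-\kappa v_d\,r^dn^{\alpha-d}.$$
*In particular, $\delta(ts_n,n)\to\exp(-\kappa v_dt^d)$ for every $t>0$.*

2. *There is a single sequence of exact local methods on $\Lambda_n$ such that, uniformly in $x$,*
$$\mathbb P(R_x>ts_n)\to e^{-\kappa v_dt^d}\ \text{ for all }t>0,\qquad\mathbb ER_x\sim\frac{\Gamma(1+1/d)}{(\kappa v_d)^{1/d}}\,s_n .$$
*No sequence of exact local methods has an asymptotically smaller value of $\max_x\mathbb ER_x$.*

*Proof.* For part 1, the lower bound on $\delta$ follows from Proposition 3.2 by optimizing over $E$. The upper bound follows from Proposition 3.3 with $r_0=r_1=r$, together with (3.2).

For part 2, take $r_0=\sqrt{s_n}$ and $r_1=s_n(\log n)^2$ in Proposition 3.3. The limit law follows from (3.3). The probability $\mathbb P(R_x>r_1)$ decays faster than every power of $n$, and $R_x\le Cn$. Hence, by dominated convergence,
$$\frac{\mathbb ER_x}{s_n}=\int_0^{r_1/s_n}p^{b(ts_n)}\,dt+o(1)\longrightarrow\int_0^\infty e^{-\kappa v_dt^d}\,dt .$$
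For arbitrary methods, Proposition 3.2 and Fatou's lemma give
$$\liminf_{n\to\infty}\ \max_x\frac{\mathbb ER_x}{s_n}\ge\int_0^\infty\exp\Big(-\frac{\mathcal E_\infty(E)}{|E|}v_dt^d\Big)dt .$$
Optimizing over $E$ completes the proof. ∎

### 3.3 Exact simulation on $\mathbb R^d$

We now drop $(H_\alpha)$ and ask when the margins can be kept independent of the window. Put $B_u=\{h\in\mathbb Z^d:\gamma(h)\le u\}$. These sets may be sparse and irregular, so the construction uses gates on infinitely many scales.

**Theorem 3.5.** *For every Brown–Resnick process as in Definition 2.1, the following are equivalent.*

- *(a) There is a stationary exact local method.*
- *(b) There is an $r$ with $\sup_n\delta(r,n)<1$.*
- *(c) There is a $K$ with $\#B_u\le Ku$ for all $u\ge1$.*

*If (c) holds and $\gamma(h)\ge|h|^\beta$ for some $\beta>0$ and all large $|h|$, the margin in (a) can be chosen to have finite moments of all orders.*

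*Proof.* **(a) ⇒ (b).** Restrict the method to $\Lambda_n$.

**(b) ⇒ (c).** We may take $r$ to be an integer. Choose $a\ge0$ and $\vartheta<1$ with $\sup_n\delta(r,n)+e^{-a}<\vartheta$. Let $S\subset B_u$ consist of $N\ge1$ points from one residue class modulo $2r+1$. Then
$$\mathcal E(S)\le2u,\qquad\mathbb E\max_SW\le2\sqrt{u\log N}\le u+\log N .$$
A translate of $S$ lies in some $\Lambda_n$. For a suitable method on $\Lambda_n$, the events $\{R_x>r\}\cup\{Z(x)>a\}$ at its points have probability at most $\vartheta$. They are independent, because they depend on disjoint parts of the source. By stationarity and Lemma 2.3,
$$\vartheta^N\ge\mathbb P\big(\min_SZ>a\big)\ge\frac{e^{-a-3u}}{2N}.$$
Thus $N\le Cu$ for $u\ge1$. Summing over the residue classes gives (c).

**(c) ⇒ (a).** Condition (c) implies $\sum_he^{-\gamma(h)/10}<\infty$.

*Step 1: slots.* By Corollary 2.5, for almost every storm the map $y\mapsto\varphi_y^*$ has a first maximizer $A(\varphi)$. Put
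$$H(\varphi)=\sup_y\big(\varphi_y^*+\gamma(y-A(\varphi))/10\big).$$
If $A=x$ and $H>u$, then $\varphi_x^*\ge\varphi_y^*>u-\gamma(y-x)/10$ for some $y$. Summing (2.5) over $y$ gives $\nu(A=x,H>u)\le Ce^{-u}$.

For $x\in\mathbb Z^d$ and $k\in\mathbb Z$, define the slot $(x,k)$ as $\{A=x,\ k<H\le k+1\}$, and call $k$ its *size*. The slots cover almost all storms. The slot $(x,k)$ has measure at most $Ce^{-k}$, and its storms satisfy
$$\varphi_y^*\le k+1-\gamma(y-x)/10\qquad\text{for all }y.\tag{3.7}$$

*Step 2: gates.* The gates are the pairs $(y,j)$ with $y\in\mathbb Z^d$ and $j\ge j_0$. Their parameters are $p_j=\exp(-2^j)$ and $q_j=p_j^2$. By subadditivity there is $L\ge1$ with $\gamma(h)\le L|h|_\infty^2$ on $\mathbb Z^d$.

For $k\ge L16^j$, choose a maximal subset $M_{k,j}\subset B_{25k}$ whose points have mutual $|\cdot|_\infty$-distances above $2\cdot4^j$. The lattice cubes of radius $4^j$ around these points are disjoint. They lie in $B_{36k}$, since $\sqrt{25k}+\sqrt k=\sqrt{36k}$. Therefore
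$$\#M_{k,j}\le18Kk\,4^{-j}.\tag{3.8}$$
Give the slot $(x,k)$ the gates
$$T_{x,k}=\{(x+z,j):\ j\ge j_0,\ L16^j\le k,\ z\in M_{k,j}\}.$$
If this set is nonempty and $j_0$ is large, (3.8) yields
$$w_{x,k}\le Ce^{-k}\exp\Big(\sum_{j\ge j_0}2^{j+1}\cdot18Kk\,4^{-j}\Big)\le Ce^{-k/2}.$$
The gate $(y,j)$ belongs to $\#M_{k,j}$ slots of each size $k\ge L16^j$, and to no others. Their total weight is at most $C\sum_{k\ge16^j}ke^{-k/2}$, with $C$ independent of $j_0$. After increasing $j_0$, this is at most $p_j-q_j$ for all $j\ge j_0$. Thus (1.1) holds.

*Step 3: order.* Give the slots independent uniform labels. Order them by size and, within each size, by label.

Among the slots of size below $m$, each has at most $Cm$ gates, and each gate belongs to at most $Cm^2$ of them. So each shares a gate with at most $Cm^3$ others. Consider $l$ distinct slots with nonincreasing sizes in $\{1,\dots,m\}$, of which $l_i$ have size $i$. They are in decreasing order with probability $\prod_i1/l_i!\le m^l/l!$. Hence, for a slot $e$ of size below $m$,
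$$\mathbb P(\text{a chain of }l\text{ successive predecessors starts at }e)\le(Cm^4)^l/l!\,.\tag{3.9}$$
It follows that almost surely every slot has finitely many ancestors.

Apply Lemma 1.4 conditionally on the labels. Take the gates $(y,j)$ from $U_y$, and take the label and the variable $\xi$ of the slot $(x,k)$ from $U_x$. Using translated rules for translated slots, we obtain $\Pi$ and $Z$ as functions of the source that commute with shifts. The content of any slot can be found by reading finitely many source variables.

*Step 4: the stopping rule.* We describe it for $Q_0$. For $m=1,2,\dots$, let $Y_m$ be the maximum on $Q_0$ of $-m$ and the storms in the finitely many slots
$$(x,k)\quad\text{with }x\in B_{25m},\ -m\le k<m.\tag{3.10}$$
Stop at the smallest $m=m^*$ for which both of the following hold:

- (i) for some $j\ge j_0$ with $L16^j\le m$, all gates $(y,j)$ with $|y|_\infty\le2\cdot4^j$ are closed;
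- (ii) $\min_{Q_0}Y_m>-m$.

Suppose that (i) holds. A slot $(x,k)$ not listed in (3.10) falls under one of four cases.

- If $k<-m$, then (3.7) gives $\varphi_0^*\le-m$.
- If $-m\le k<m$ and $\gamma(x)>25m$, then (3.7) gives $\varphi_0^*\le m-2.5m\le-m$.
- If $k\ge m$ and $\gamma(x)>25k$, then (3.7) gives $\varphi_0^*\le1-1.5k\le-m$.
- If $k\ge m$ and $\gamma(x)\le25k$, then $-x\in B_{25k}$. By maximality there is $z\in M_{k,j}$ with $|x+z|_\infty\le2\cdot4^j$. The gate $(x+z,j)\in T_{x,k}$ is closed, so the slot is empty.

Thus (i) implies $Y_m=\max(Z,-m)$ on $Q_0$, and (i) and (ii) together imply $Y_m=Z$. Using the largest admissible $j$ in (i), and (2.1), we get
$$\mathbb P(m^*>m)\le C4^{jd}e^{-2^j}+Ce^{-cm^2}\le C\exp(-cm^{1/4}).$$
So the procedure almost surely ends after reading finitely many $U_y$. Let $R_0$ be the largest $|y|$ among them. Whether $R_0\le r$, and the output in that case, can be found by running the procedure until it asks for a variable beyond distance $r$. This proves (a).

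*Step 5: moments.* Under the additional assumption, $B_u$ has diameter at most $Cu^{1/\beta}$ for $u\ge1$. Passing from a slot of size below $m$ to a predecessor therefore changes its position by at most $Cm^{1/\beta}$. Apply (3.9) with $l=m^5$ to the at most $Cm^2$ slots in (3.10). Together with the bound on $m^*$, this gives
$$\mathbb P\big(R_0>Cm^{5+1/\beta}\big)\le C\exp(-cm^{1/4}).$$
Hence all moments of $R_0$ are finite. ∎

**Corollary 3.6.** *Under $(H_\alpha)$, a stationary exact local method exists if and only if $\alpha\ge d$. For $d\ge3$, no Brown–Resnick process as in Definition 2.1 has one.*

*Proof.* Under $(H_\alpha)$, $\#B_u$ has order $u^{d/\alpha}$. In general, $\gamma(h)\le L|h|_\infty^2$ gives $\#B_u\ge cu^{d/2}$. ∎

## 4 Results for the rainfall model

For the variogram of [BHZ08], the problem defining $\kappa$ can be solved explicitly. The infimum is attained by the square with its corners cut off along parabolas.

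**Proposition 4.1.** *For $d=2$ and $\gamma(h)=\frac12(|h_1|+|h_2|)$, we have $\kappa=(6+\sqrt{30})/48$.*

*Proof.* Put $a=3-\frac12\sqrt{30}<\frac12$. Then $\frac1{2a}+\frac a3=2$, and the claim is $\kappa=1/(16a)$. For a probability measure $\mu$ on $[0,1]\times[0,\ell]$, put $g_i(t)=\int|t-s_i|\,\mu(ds)$. These functions are convex, with $g_i'=2F_i-1$, where $F_i$ are the marginal distribution functions. It follows that
$$2\gamma*\mu(t)=g_1(t_1)+g_2(t_2),\qquad\Delta:=\int_0^1g_1'^2+\int_0^\ell g_2'^2=1+\ell-8I(\mu).\tag{4.1}$$

*Upper bound.* At each corner of the unit square, use inward coordinates $x,y$ and remove the region $\sqrt x+\sqrt y<\sqrt a$. The remaining set $E$ has area $1-2a^2/3$ and is the convex hull of four arcs.

Let $\mu$ choose a corner uniformly and then the point $(a\theta^2,a(1-\theta)^2)$, with $\theta$ uniform on $[0,1]$. At this point the inward derivatives of $g_1$ and $g_2$ are $\theta-1$ and $-\theta$. So $\gamma*\mu$ is constant on the arcs, where it must equal $2I(\mu)$. By convexity, (2.3) holds. Now (4.1) gives $\Delta=2a/3$ and
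$$\mathcal E(E)=\frac14-\frac a{12}=\frac{|E|}{16a}.$$

*Lower bound.* Enlarging $E$ by a dilation decreases $\mathcal E(E)/|E|$. So we may assume that the smallest axis-parallel rectangle containing $E$ is $[0,1]\times[0,\ell]$, with $\ell\le1$. Let $\mu$ attain $\mathcal E(E)$. For each corner $z$ of the rectangle, put
$$e_z=g_1(z_1)+g_2(z_2)-4\mathcal E(E).$$
Since $g_1(0)+g_1(1)=1$ and $g_2(0)+g_2(\ell)=\ell$, we have $\sum_ze_z=2\Delta$.

Starting from $z$, let $A_z(x)$ and $B_z(y)$ be the decreases of $g_1$ and $g_2$ in inward coordinates, up to the nearest minimizer of each. These functions are strictly increasing. Each monotone piece of $g_i$ occurs at two corners, so
$$\Delta=\sum_z\Big(e_z-\frac12\int A_z'^2-\frac12\int B_z'^2\Big).\tag{4.2}$$
The regions $\Omega_z=\{A_z(x)+B_z(y)<e_z\}$ have disjoint interiors, and they avoid $E$ by (2.3).

We claim that each summand in (4.2) is at most $a/12+|\Omega_z|/(2a)$. This is clear if $e_z\le0$, so let $e_z>0$. As $E$ touches all four sides, (2.3) gives $e_z\le\min(\max A_z,\max B_z)$. Hence the level curve $\mathcal C=\{A_z+B_z=e_z\}$ runs monotonically from the $y$-axis to the $x$-axis.

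Let $G(x,y)$ be $\frac12+\frac{x-y}{2a}$ truncated to $[0,1]$. Along $\mathcal C$ we have $A_z'\,dx=-B_z'\,dy$, and so
$$e_z=\int_{\mathcal C}\big((1-G)A_z'\,dx-GB_z'\,dy\big)\le\frac12\int A_z'^2+\frac12\int B_z'^2+\frac12\int_{\mathcal C}\big((1-G)^2dx-G^2dy\big).$$
By Green's theorem, the last line integral equals the corresponding integral along the axes plus $2\iint_{\Omega_z}\partial_xG$. These two terms are at most $a/6$ and $|\Omega_z|/a$, which proves the claim.

Summing over the corners gives $1+\ell-8\mathcal E(E)\le a/3+(\ell-|E|)/(2a)$. Since $2a<1$ and $\ell\le1$,
$$8\mathcal E(E)-\frac{|E|}{2a}\ge1+\ell\Big(1-\frac1{2a}\Big)-\frac a3\ge2-\frac1{2a}-\frac a3=0 .\qquad∎$$

For this model, Theorem 3.1 gives $\varepsilon(r)=e^{-r/4+o(r)}$. A margin of $(8+o(1))\log n$ therefore produces the correct field on $[0,n]^2$ with probability tending to one. By Theorem 3.4, the least possible value of $\max_x\mathbb ER_x$ for an exact local method is asymptotic to
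$$\frac{\sqrt n}{2\sqrt\kappa}=\sqrt{(12-2\sqrt{30})\,n}\approx1.02\sqrt n .$$
It is attained asymptotically by a method whose rescaled margins have a Rayleigh limit law.
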